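# A SHORT CONVERGENCE PROOF FOR AN EXACT PENALTY METHOD FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS (WITH A CORRECTION)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Facchinei and Kanzow proposed an exact penalty method for generalized Nash equilibrium problems with continuously differentiable, player-convex data. Their main theorem has two parts. The second describes limit points of bounded iterates when a penalty parameter diverges. We obtain it from a single chain of inequalities that treats feasible and infeasible limit points together. The first part asserts that limit points are equilibria when the parameters stay finite. It is false as stated in their report. We prove that such a limit point is an equilibrium exactly when no player's feasible set is empty there, and that both parts hold as stated once a positive constant is added to the updating test. The same chain gives short proofs of their criteria for the parameters to stay finite along bounded iterates.

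**Key Words:** Generalized Nash equilibrium problem, Exact penalty function, Fritz John point, Jointly convex problem, Global convergence.

## 1 Introduction

This paper concerns the convergence of a penalty method for the Generalized Nash Equilibrium Problem (GNEP). There are $N$ players. Player $\nu$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of the vector $\mathbf x=(x^\nu,\mathbf x^{-\nu})\in\mathbb R^n$ and faces the problem

$$\min_{x^\nu}\ \theta_\nu(x^\nu,\mathbf x^{-\nu})\quad\text{s.t.}\quad g^\nu(x^\nu,\mathbf x^{-\nu})\le 0. \tag{1}$$

Our standing assumption is that $\theta_\nu:\mathbb R^n\to\mathbb R$ and the components of $g^\nu:\mathbb R^n\to\mathbb R^{m_\nu}$ are continuously differentiable in $\mathbf x$ and convex in $x^\nu$. The feasible set $X_\nu(\mathbf x^{-\nu})$ of (1) may be empty. A point $\bar{\mathbf x}$ solves the GNEP if every $\bar x^\nu$ solves (1) for $\mathbf x^{-\nu}=\bar{\mathbf x}^{-\nu}$. The GNEP is *jointly convex* if all players share one constraint map $g$, its components are convex in $\mathbf x$, and $g(\mathbf x)\le0$ has a solution.

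Penalty methods for GNEPs go back to Pang and Fukushima [10], and exact penalties to Facchinei and Pang [6]; see also Fukushima [7]. The scheme studied here is that of Facchinei and Kanzow [4]. Later work treats partial penalization [5], augmented Lagrangians [8], exactness through error bounds [1], and limits of equilibria of penalized games with infeasible constraints [11]. The only proof we know of the main convergence theorem for this scheme, Theorem 2.5 of [4], is the original one. All our statements about [4] refer to the report of February 2009; we have not compared them with the journal version or with [5].

When a penalty parameter diverges, the original proof uses two different arguments. At an infeasible limit point it uses differentiability and convexity of the constraint violation. At a feasible one it bounds certain multipliers above and below, passes to their limit, and checks complementarity by components. The multiplier argument is then repeated three times in the proofs of Theorems 2.8 and 2.12.

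We use instead that these multipliers have dual norm one and that their inner product with the constraint vector *equals* the violation. Both facts survive passage to the limit. The result is one chain of inequalities, (5) below, which replaces both arguments and all the repetitions. It also removes the analysis of positive linear independence needed in [4] for linear constraints.

The other part of the theorem, on parameters that stay finite, is false as stated, so no proof of it is possible without a change. We give a counterexample, identify the necessary and sufficient missing hypothesis, and show that a small change of the updating test makes this hypothesis unnecessary.

The ingredients have earlier sources. The multipliers come from [4], and our treatment of finite parameters is the argument of [4] with its last step corrected. Taking limits of normalized penalty multipliers is McShane's idea [9]. The sign argument for affine constraints in Theorem 2.10 is the one behind the pseudonormality theory of Bertsekas and Ozdaglar [2]. No result from these papers is used in our proofs.

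We fix $\gamma\in(1,\infty)$ and put $\gamma':=\gamma/(\gamma-1)$. The symbol $\|\cdot\|_\gamma$ denotes the $\gamma$-norm and $\|\cdot\|$ the Euclidean norm. Positive parts $g_+$ and powers of vectors are taken componentwise. We write $\nabla g$ for the transposed Jacobian and $\nabla_\nu$ for $\nabla_{x^\nu}$.

## 2 Exact Penalization Scheme

Let $v_\nu(\mathbf x):=\|g^\nu_+(\mathbf x)\|_\gamma$ be the constraint violation of player $\nu$. Given parameters $\rho_\nu>0$, the Penalized Nash Equilibrium Problem (PNEP) is the game in which player $\nu$ solves

$$\min_{x^\nu}\ \theta_\nu(\mathbf x)+\rho_\nu v_\nu(\mathbf x). \tag{2}$$

As in [4], an iteration map $\mathcal A$ for the PNEP is given, and the following is assumed throughout.

**Assumption 2.1** For fixed penalty parameters and any starting point, all limit points of the iteration $\mathbf x^{k+1}=\mathcal A[\mathbf x^k]$ solve the PNEP.

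**Algorithm 2.2** *(Penalty Updating Scheme)*

*Data:* $\mathbf x^0\in\mathbb R^n$, $\delta\ge0$, and $\rho_\nu>0$, $c_\nu\in(0,1)$ for each $\nu$. Put $k:=0$.

*Step 1:* Stop if $\mathbf x^k$ solves the GNEP.

*Step 2:* Double $\rho_\nu$ for each $\nu$ such that $v_\nu(\mathbf x^k)>0$ and

$$\|\nabla_\nu\theta_\nu(\mathbf x^k)\|+\delta>c_\nu\rho_\nu\|\nabla_\nu v_\nu(\mathbf x^k)\|. \tag{3}$$

*Step 3:* Put $\mathbf x^{k+1}:=\mathcal A[\mathbf x^k]$, increase $k$ by one, and return to Step 1.

**For $\delta=0$ this is exactly Algorithm 2.2 of [4].** We treat all $\delta\ge0$ together. (A similar constant appears in [4] in a rule for choosing the new parameter, but not in this role in the test.)

We assume that the algorithm does not stop, and let $I_\infty$ be the set of players whose parameter is doubled infinitely often. With the rivals' strategies fixed at $\bar{\mathbf x}^{-\nu}$, the block $\bar x^\nu$ is a *Fritz John point* of (1) if it is feasible and there is a nonzero $(\lambda_0,\lambda)\ge0$ with

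$$\lambda_0\nabla_\nu\theta_\nu(\bar{\mathbf x})+\nabla_\nu g^\nu(\bar{\mathbf x})\lambda=0,\qquad \lambda^Tg^\nu(\bar{\mathbf x})=0.$$

The theorem refers to three alternatives for player $\nu$ at $\bar{\mathbf x}$:

(a) $v_\nu(\bar{\mathbf x})>0$, and $\bar x^\nu$ minimizes $v_\nu(\cdot,\bar{\mathbf x}^{-\nu})$ globally;

(b) $\bar x^\nu$ is a Fritz John point of (1) that does not solve (1);

(c) $\bar x^\nu$ solves (1).

**Theorem 2.3** *Let $\{\mathbf x^k\}$ be generated by Algorithm 2.2.*

(i) *Suppose $I_\infty=\emptyset$, and let $\bar{\mathbf x}$ be a limit point. If $\delta>0$, then $\bar{\mathbf x}$ solves the GNEP. If $\delta=0$, then each player $\nu$ satisfies either (c), or (a) together with $\nabla_\nu\theta_\nu(\bar{\mathbf x})=0$. In particular, $\bar{\mathbf x}$ solves the GNEP if and only if $X_\nu(\bar{\mathbf x}^{-\nu})\neq\emptyset$ for all $\nu$.*

(ii) *Suppose $\{\mathbf x^k\}$ is bounded. For each $\nu\in I_\infty$ there is a limit point $\bar{\mathbf x}$ at which player $\nu$ satisfies (a), (b) or (c).*

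We comment on the statement before turning to the proof. Part (ii) with $\delta=0$ is the second part of [4, Theorem 2.5]. The first part of that theorem claims, for $\delta=0$ and $I_\infty=\emptyset$, that every limit point solves the GNEP. Its proof derives the strict inequality (3) from $\|\nabla_\nu\theta_\nu\|=\rho_\nu\|\nabla_\nu v_\nu\|$ and $c_\nu<1$, which overlooks the case where both gradients vanish. This case does occur.

**Example 2.4** Two players control the scalars $x_1$ and $x_2$. Let

$$\theta_1=\theta_2=0,\qquad g^1(\mathbf x)=x_1^2+x_2,\qquad g^2(\mathbf x)=-1.$$

This GNEP has solutions, for instance $(0,0)$. Every point $(0,x_2)$ solves the PNEP, so $\mathcal A[\mathbf x]:=(x_1/2,x_2)$ satisfies Assumption 2.1. Starting from $(1,1)$ gives $\mathbf x^k=(2^{-k},1)$. Player 2 is always feasible, and for $\delta=0$ the test of player 1 reads $0>c_1\rho_1 2^{1-k}$. Hence no parameter is ever updated, and the same would be true with "$\ge$" in (3). Yet the limit $(0,1)$ is infeasible. ◊

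For the proof, fix a player and write $g=g^\nu$, $v=v_\nu$. At points where $v>0$ define

$$\lambda(\mathbf x):=\big(g_+(\mathbf x)/v(\mathbf x)\big)^{\gamma-1}\ \ge 0.$$

The function $v^\gamma=\sum_i (g_i)_+^\gamma$ is continuously differentiable, hence so is $v$ at these points, and there

$$\nabla v=\nabla g\,\lambda,\qquad \lambda^Tg=v,\qquad \|\lambda\|_{\gamma'}=1. \tag{4}$$

The first identity is the chain rule. The other two follow from $\lambda^Tg=v^{1-\gamma}\sum_i(g_i)_+^\gamma$ and $\sum_i\lambda_i^{\gamma'}=v^{-\gamma}\sum_i(g_i)_+^\gamma$.

**Lemma 2.5** *Let $\mathbf y^k\to\bar{\mathbf x}$ with $v(\mathbf y^k)>0$ and $\nabla_\nu v(\mathbf y^k)\to0$. Then a subsequence of $\{\lambda(\mathbf y^k)\}$ converges to a nonzero $\bar\lambda\ge0$ such that $\nabla_\nu g(\bar{\mathbf x})\bar\lambda=0$ and*

$$v(\bar{\mathbf x})=\bar\lambda^Tg(\bar{\mathbf x})\le\bar\lambda^Tg(z,\bar{\mathbf x}^{-\nu})\le v(z,\bar{\mathbf x}^{-\nu})\qquad\forall z\in\mathbb R^{n_\nu}. \tag{5}$$

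**Proof.** The $\lambda(\mathbf y^k)$ are unit vectors, so a subsequence converges. In the limit, (4) gives $\nabla_\nu g(\bar{\mathbf x})\bar\lambda=0$, $\bar\lambda^Tg(\bar{\mathbf x})=v(\bar{\mathbf x})$ and $\|\bar\lambda\|_{\gamma'}=1$. The convex function $\bar\lambda^Tg(\cdot,\bar{\mathbf x}^{-\nu})$ thus has zero gradient at $\bar x^\nu$, which gives the first inequality. The second is Hölder's inequality, $\bar\lambda^Tg\le\bar\lambda^Tg_+\le\|g_+\|_\gamma$. □

**Proof of Theorem 2.3.** (ii) Among the iterates at which $\rho_\nu$ is doubled, choose a subsequence converging to some $\bar{\mathbf x}$. Along it the left side of (3) is bounded and $\rho_\nu\to\infty$, so $\nabla_\nu v_\nu(\mathbf x^k)\to0$ and Lemma 2.5 applies. If $v_\nu(\bar{\mathbf x})>0$, then (5) gives (a). If $v_\nu(\bar{\mathbf x})=0$, then $\bar x^\nu$ is a Fritz John point with multipliers $(0,\bar\lambda)$, so (b) or (c) holds.

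(i) The parameters are eventually constant, so $\bar{\mathbf x}$ solves the PNEP by Assumption 2.1. Fix $\nu$. If $v_\nu(\bar{\mathbf x})=0$, then (c) holds, because the objectives of (1) and (2) agree on the feasible set. If $v_\nu(\bar{\mathbf x})>0$, then (3) eventually fails along a subsequence converging to $\bar{\mathbf x}$, and stationarity in (2) gives $\rho_\nu\nabla_\nu v_\nu(\bar{\mathbf x})=-\nabla_\nu\theta_\nu(\bar{\mathbf x})$. Therefore

$$\|\nabla_\nu\theta_\nu(\bar{\mathbf x})\|+\delta\ \le\ c_\nu\rho_\nu\|\nabla_\nu v_\nu(\bar{\mathbf x})\|\ =\ c_\nu\|\nabla_\nu\theta_\nu(\bar{\mathbf x})\|. \tag{6}$$

Since $c_\nu<1$, this forces $\delta=0$ and $\nabla_\nu\theta_\nu(\bar{\mathbf x})=\nabla_\nu v_\nu(\bar{\mathbf x})=0$. Lemma 2.5 with $\mathbf y^k\equiv\bar{\mathbf x}$ then gives (a). The last assertion follows because $X_\nu(\bar{\mathbf x}^{-\nu})$ is empty under (a) and nonempty under (c). □

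We next recover the conditions of [4] under which the parameters stay finite. The first of them extends a condition of Di Pillo and Facchinei [3] to games.

**Definition 2.6** The condition CQ$_\gamma$ holds at $\bar{\mathbf x}$ if no player $\nu$ admits a sequence $\mathbf y^k\to\bar{\mathbf x}$ with $v_\nu(\mathbf y^k)>0$ and $\nabla_\nu v_\nu(\mathbf y^k)\to0$. The Extended Mangasarian-Fromovitz Constraint Qualification (EMFCQ) holds at $\bar{\mathbf x}$ if each player $\nu$ has a vector $d^\nu$ with $\nabla_\nu g_i^\nu(\bar{\mathbf x})^Td^\nu<0$ whenever $g_i^\nu(\bar{\mathbf x})\ge0$.

The following statement contains [4, Theorem 2.8]. It also shows that the gap exposed by Example 2.4 is harmless under either condition.

**Theorem 2.7** *Let Algorithm 2.2, with any $\delta\ge0$, generate a bounded sequence. Each of the following statements implies the next:*

(A) *EMFCQ holds at all limit points;*

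(B) *CQ$_\gamma$ holds at all limit points;*

(C) *$I_\infty=\emptyset$, and all limit points solve the GNEP.*

**Proof.** (A) ⇒ (B). Suppose CQ$_\gamma$ fails at a limit point $\bar{\mathbf x}$ for player $\nu$, and take $\bar\lambda$ from Lemma 2.5. If $g^\nu_i(\bar{\mathbf x})<0$, then $\lambda_i(\mathbf y^k)=0$ for large $k$, so $\bar\lambda_i=0$. EMFCQ now gives the contradiction $0=(d^\nu)^T\nabla_\nu g^\nu(\bar{\mathbf x})\bar\lambda<0$.

(B) ⇒ (C). If $I_\infty\ne\emptyset$, the subsequence in the proof of Theorem 2.3(ii) violates CQ$_\gamma$. Hence $I_\infty=\emptyset$. If a limit point were not a solution, the constant sequence in the proof of Theorem 2.3(i) would violate CQ$_\gamma$. □

### 2.1 The Jointly Convex Case

Now let the GNEP be jointly convex, with shared constraint map $g$ and violation $v=\|g_+\|_\gamma$. The *joint scheme* is Algorithm 2.2 with the following Step 2: double all parameters if $v(\mathbf x^k)>0$ and (3) holds for every $\nu$, and otherwise change none. For $\delta=0$ this is Algorithm 2.10 of [4].

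**Theorem 2.8** *Let $\{\mathbf x^k\}$ be generated by the joint scheme.*

(i) *Suppose there are finitely many updates, and let $\bar{\mathbf x}$ be a limit point that does not solve the GNEP. Then $\delta=0$, and some player $\nu$ satisfies (a) and $\nabla_\nu\theta_\nu(\bar{\mathbf x})=0$.*

(ii) *If there are infinitely many updates and $\{\mathbf x^k\}$ is bounded, then there is one limit point at which every player satisfies (a), (b) or (c).*

**Proof.** (i) The point $\bar{\mathbf x}$ solves the PNEP but not the GNEP, so $v(\bar{\mathbf x})>0$. Along a subsequence converging to $\bar{\mathbf x}$, some player fails (3) infinitely often. For this player (6) holds, and we conclude as before.

(ii) All players have the same updating iterations, so the subsequence chosen in the proof of Theorem 2.3(ii) serves all of them. □

Theorem 2.11 of [4] omits the exception in (i). It cannot be omitted, even for linear constraints with a Slater point.

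**Example 2.9** Let $\theta_1=x_1^2$, $\theta_2=\frac12(x_2-2)^2$ and $g(\mathbf x)=x_2$. The unique solution of the GNEP is $(0,0)$. Let $\mathcal A$ return the unique solution $(0,(2-\rho_2)_+)$ of the PNEP, and start at $(0,1)$ with $\rho_2=1$ and $\delta=0$. The test of player 1 reads $0>0$, so there is no update, and the iterates stay at the infeasible point $(0,1)$. ◊

Our last result covers both cases of [4, Theorem 2.12], linear constraints and Slater's condition, as well as mixtures of the two.

**Theorem 2.10** *Suppose there is a point $\hat{\mathbf x}$ with $g(\hat{\mathbf x})\le0$ and $g_i(\hat{\mathbf x})<0$ for every nonaffine $g_i$. If the joint scheme, with any $\delta\ge0$, generates a bounded sequence, then it makes only finitely many updates.*

**Proof.** Otherwise a subsequence of updating iterates converges to some $\bar{\mathbf x}$, and along it (3) gives $\nabla_\nu v(\mathbf x^k)\to0$ for all $\nu$. Since $g$ is convex in $\mathbf x$, Lemma 2.5 applies with a single player who controls all of $\mathbf x$. By (5), $\bar\lambda^Tg\ge0$ on $\mathbb R^n$.

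At $\hat{\mathbf x}$ each term $\bar\lambda_ig_i(\hat{\mathbf x})$ is nonpositive, hence zero. So $\bar\lambda_i=0$ for every nonaffine $g_i$. Thus $\bar\lambda^Tg$ is affine, nonnegative and zero at $\hat{\mathbf x}$, and it vanishes identically.

On the other hand, far enough along the subsequence defining $\bar\lambda$, we have $\lambda_i(\mathbf x^k)>0$, and so $g_i(\mathbf x^k)>0$, whenever $\bar\lambda_i>0$. Since $\bar\lambda\ne0$, this gives $\bar\lambda^Tg(\mathbf x^k)>0$, a contradiction. □

## 3 Conclusions

For smooth, player-convex GNEPs, the analysis of diverging penalty parameters in [4] reduces to one passage to the limit in the identities (4). When the parameters stay finite, the original test can accept an infeasible limit point at which a player's objective and violation are both stationary. The conditions CQ$_\gamma$ and EMFCQ exclude this in Algorithm 2.2, whereas linear constraints and Slater's condition do not exclude it in the joint scheme. Any $\delta>0$ removes the exception from both schemes and preserves the other conclusions proved here. As in [4], boundedness of the iterates remains a hypothesis in the results that need it.
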